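\documentclass[aps,pre,groupedaddress]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\bs{\bm{\sigma}}
\def\bt{\bm{\tau}}
\def\bx{\bm{\xi}}
\def\bl{\bm{\lambda}}
\def\be{\bm{\eta}}
\def\E{\mathbb{E}}
\def\D{\mathcal{D}}
\def\T{\mathcal{T}}
\def\Nb{\mathcal{N}}
\def\ep{\varepsilon}
\def\sech{\operatorname{sech}}
\def\sgn{\operatorname{sgn}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}

\begin{document}

\title{An exponential law for training wide restricted Boltzmann machines with binary synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recovering planted random synapses is the standard test of unsupervised learning in a restricted Boltzmann machine with binary weights. We determine how the amount of data needed for this task grows with the width of the machine. Let there be $N$ visible and $P$ hidden neurons at inverse temperature $\beta$, where $N\le P\le N^A$ and $N^{-A}\le\beta\le A$ for a constant $A$, and put $J=\beta^2\sqrt{P/N}$. We prove that reaching any fixed overlap in $(0,1)$ with the planted synapses takes $\exp[\Theta(J+\ln N)]$ independent examples. At fixed temperature, polynomially many examples therefore suffice if and only if $P=O(N\ln^2N)$. If $P\gg N\ln^2N$, every method trained on polynomially many examples has vanishing overlap, although order $PN$ examples still suffice to learn the data distribution to any fixed accuracy. The cause is a freezing of the visible neurons, which we prove without any assumption on replica symmetry breaking. The global maximizer of Huang's mean-field variational lower bound, evaluated exactly, attains the law. When $P\ge N^{1+\kappa}$ for a fixed $\kappa>0$ and $J=O(\ln N)$, a polynomial-time algorithm attains it too.
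\end{abstract}

\maketitle

\textit{Introduction.}---
A learner that sees only unlabeled data may aim to reproduce the data, or to discover the features that produced them. The restricted Boltzmann machine (RBM) is a simple model in which both aims can be made precise. A teacher RBM with random binary synapses generates examples, and a student tries to infer the synapses. For one or two hidden neurons, statistical mechanics predicts that learning begins when the number of examples crosses a threshold proportional to the input size~\cite{HT16,Barra17,Hou19}. Huang~\cite{Huang20} proposed a variational mean-field principle that applies to any number of hidden neurons, and found the same threshold for two and for three orthogonal receptive fields. This raises a basic question. How many hidden neurons can be learned, and at what cost in data?

Later analyses of the teacher--student problem keep the number of hidden neurons fixed as the input grows~\cite{TTT24,XKZ25}. The learning guarantees of Refs.~\cite{BKMM18,GKK20} rely on sparse connections or on bounded total weight per neuron, and they do not give efficient recovery for dense random machines. For the Sherrington--Kirkpatrick model, which has no hidden neurons, Chandrasekaran and Klivans~\cite{CK24} recover all couplings from $\mathrm{poly}(N)\exp[O(\beta^2+\beta\sqrt{\ln N})]$ examples. In the other direction, exponential lower bounds are known for ferromagnetic Ising models, whose ordered state is known in advance~\cite{SW12,TSRD14}. For a random RBM with $P$ hidden neurons, counting bits shows only that order $P$ examples are necessary. It is natural to guess that a number polynomial in the number of synapses is always enough.

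Here, we show that this guess is false, and we find the correct law up to a constant factor in the exponent, for machines of polynomial width with at least as many hidden as visible neurons. Adding hidden neurons at a fixed temperature acts on the visible layer like cooling a spin glass. Most visible neurons lock to one another, and the data then reveal only one sum of the synapses attached to them for each hidden neuron. Recovering the individual synapses requires examples that contain exponentially rare spin flips. We prove that such examples are also sufficient, and that the variational principle of Ref.~\cite{Huang20} makes full use of them.

\textit{Model.}---
The synapses $\xi_i^\mu$, with $1\le i\le N$ and $1\le\mu\le P$, are independent uniform signs. After the binary hidden neurons are summed out, a visible configuration $\bs\in\{\pm1\}^N$ has probability
\begin{equation}\label{model}
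 p_{\bx}(\bs)=\frac{1}{Z(\bx)}\prod_{\mu=1}^P\cosh\left(\frac{\beta}{\sqrt N}\,\bx^\mu\cdot\bs\right).
\end{equation}
The student knows $N$, $P$ and $\beta$, and receives a set $\D$ of $M$ independent examples from $p_{\bx}$. Throughout, we fix $A\ge1$ and assume that $N$ is large and
\begin{equation}\label{range}
 N\le P\le N^A,\qquad N^{-A}\le\beta\le A .
\end{equation}
The letters $c$ and $C$ denote positive constants that may change between appearances. They depend only on $A$ unless stated otherwise. The local field on a visible neuron is a sum of $P$ terms of size about $\beta^2/\sqrt N$ with random signs, so its scale is
\begin{equation}
 J=\beta^2\sqrt{P/N}.
\end{equation}

Permuting the hidden neurons, or reversing a receptive field $\bx^\mu$, leaves $p_{\bx}$ unchanged. We therefore score an estimate $\bl\in[-1,1]^{P\times N}$ by the overlap
\begin{equation}
 Q(\bl,\bx)=\max_{\pi}\frac{1}{PN}\sum_{\mu}\left|\bl^{\pi(\mu)}\cdot\bx^\mu\right|,
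\end{equation}
where $\pi$ runs over permutations. Let $M_\theta$ be the smallest $M$ for which some estimator, with unlimited computing power, achieves $\E Q\ge\theta$. We say that a sign matrix \textit{recovers $\bx$ on a set $B$} of visible neurons if, after permuting and reversing its rows, it agrees with $\bx$ in every column in $B$.

\textit{A variational principle.}---
Following Ref.~\cite{Huang20}, let $q_{\bl}$ be the product distribution on sign matrices with mean $\bl$. The student maximizes the lower bound on the log-evidence
\begin{equation}\label{LB}
 {\rm LB}(\bl)=\E_{\bx'\sim q_{\bl}}\sum_{\bs\in\D}\ln p_{\bx'}(\bs)-{\rm KL}(q_{\bl}\|q_{\bm 0}),
\end{equation}
and decodes the synapses as $\sgn\bl$, with $\sgn0=1$. We write $\hat{\bl}$ for any global maximizer. In Ref.~\cite{Huang20}, Eq.~(\ref{LB}) is approximated by Gaussian fields and message passing, and is then increased by gradient ascent. Our achievability result concerns the exact objective. Our impossibility result applies to every method, including that approximation. The quality of a learned distribution is measured by the squared Hellinger distance $d^2(\bx,\bx')=\sum_{\bs}(\sqrt{p_{\bx}(\bs)}-\sqrt{p_{\bx'}(\bs)})^2$.

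\textit{Results.}---
The main result is the following law. All proofs are in the Supplemental Material.

\begin{theorem}\label{law}
Assume Eq.~(\ref{range}). For every fixed $\theta\in(0,1)$ there are $c,C>0$, depending on $A$ and $\theta$, such that for large $N$
\begin{equation}
 c\,(J+\ln N)\le\ln M_\theta\le C\,(J+\ln N).
\end{equation}
In particular, at fixed $\beta$, $M_\theta$ is bounded by a polynomial in $N$ if and only if $P=O(N\ln^2N)$.
\end{theorem}

For example, at the value $\beta=1$ used in Ref.~\cite{Huang20}, a machine with $P=N^{3/2}$ needs $\exp[\Theta(N^{1/4})]$ examples, even to reach an overlap of one percent.

The lower bound comes from freezing. Define the effective coupling $H_{ij}$ of two visible neurons by $\langle\sigma_i\sigma_j\rangle=\tanh H_{ij}$, where the bracket is the average under $p_{\bx}$. An example shows the minority value of $\sigma_i\sigma_j$ with probability at most $e^{-2|H_{ij}|}$.

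\begin{theorem}\label{lower}
Assume Eq.~(\ref{range}). (a) For all $i\ne j$ and $K\ge1$, $\Pr(|H_{ij}|\le K)\le CK/J$. (b) For every $M\ge1$ and every estimator, the mutual information $I(\bx;\D)$ and the overlap satisfy
\begin{equation}\label{info}
 \frac{I(\bx;\D)}{PN}+(\E Q)^2\le C\left[\frac{\ln(MN)}{J}+\frac{\ln N}{N}\right].
\end{equation}
\end{theorem}

Part (a) with $K=1$ is the analogue of a classical fact: integration by parts shows that the squared replica overlap of a mean-field spin glass tends to one at low temperature~\cite{ALR87}. That fact only makes spin flips polynomially rare in $J$. We need them to be exponentially rare, so we must control the energy of the rare configurations as well. We do this by comparing one visible neuron with three new ones, which bounds the response to synapses that are $3/2$ times as strong. Integration by parts can then be applied after an arbitrarily large coupling is added between $i$ and $j$. The outcome is related in spirit to the winner-gap lemma of random optimization~\cite{BV06}. It requires no knowledge of the pure states.

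The variational principle matches this bound.

\begin{theorem}\label{upper}
Assume Eq.~(\ref{range}). (a) For every $M$, with probability at least $1-2^{-PN}$,
\begin{equation}\label{pred}
 \E_{\bx'\sim q_{\hat{\bl}}}\,d^2(\bx,\bx')\le 4PN/M .
\end{equation}
(b) Fix $0<\ep\le1/100$. If $M\ge N^C\exp(CJ/\sqrt\ep)$, then with probability $1-o(1)$ the matrix $\sgn\hat{\bl}$ recovers $\bx$ on a set of at least $(1-2\ep)N$ visible neurons. In particular, its overlap is at least $1-4\ep$.
\end{theorem}

Part (a) is a standard concentration argument for variational posteriors~\cite{AR20}. Together with Theorem~\ref{lower}, it separates the two aims of unsupervised learning. Suppose that $J\gg\ln N$, $M\gg PN$ and $\ln M\ll J$. Then a machine drawn from the variational posterior generates data that are asymptotically indistinguishable, example by example, from those of the teacher. Yet its overlap with the teacher tends to zero. A good fit to unseen data is thus no evidence that the planted features have been found.

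Part (b) rests on an exact identity. Take one typical example, and record how its log-probability changes when a bounded number of its less rigid spins are flipped. After centering, these changes form a tensor of rank $P$ whose factors are the receptive fields. The identity also yields an algorithm when the individual hidden neurons are weakly driven. It combines nodewise logistic regression, as in Refs.~\cite{KM17,CK24}, with overcomplete tensor decomposition~\cite{LRA93,BCMV14}.

\begin{theorem}\label{algo}
Assume Eq.~(\ref{range}), fix $\kappa>0$ and $0<\ep\le1/100$, and suppose that $\beta^2(J+\ln N)\le N^{-\kappa}$. There is a randomized algorithm that, with probability $1-o(1)$, recovers $\bx$ on a set of at least $(1-2\ep)N$ visible neurons. It uses at most $(Ne^J)^{C}$ examples and real arithmetic operations, where $C$ depends on $A$, $\kappa$ and $\ep$.
\end{theorem}

If $P\ge N^{1+\kappa}$ and $J=O(\ln N)$, the hypothesis holds with $\kappa/3$ in place of $\kappa$. For such wide machines, a fixed overlap can therefore be reached in polynomial time exactly when it can be reached from polynomially many examples, namely when $J=O(\ln N)$.

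\textit{Conclusion.}---
In the range of Eq.~(\ref{range}), a single parameter $J$ sets the exponential cost of learning a planted RBM with binary synapses. At fixed temperature, polynomially many examples can teach order $N\ln^2N$ hidden neurons and no more. Mean-field variational inference, solved exactly, is optimal up to the constant in the exponent.

We have not determined that constant, nor the cost of recovering every last synapse. At fixed $\beta$ our upper bound counts examples only, and it remains open whether gradient ascent or another efficient method attains it. Correlated receptive fields and deeper machines are natural next cases.

\setcounter{equation}{0}
\renewcommand\theequation{S\arabic{equation}}
\appendix

\section*{Supplemental Material}

\section{Bounds on the local fields}\label{SM-a}

Put $\ell=\ln\cosh$ and $a=\beta/\sqrt N$, so that $J=a^2\sqrt{PN}$. Write $x_\mu(\bs)=a\bx^\mu\cdot\bs$ and $f=f_{\bx}=\sum_\mu\ell(x_\mu)$, so that $p_{\bx}\propto e^f$. The function
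\[
 b(x)=\tfrac12[\ell(x+a)-\ell(x-a)]
\]
is odd and increasing, with $|b|\le a$ and $|b'|\le a$. The local field $\partial_if$ is half the difference between the values of $f$ at $\sigma_i=1$ and $\sigma_i=-1$. Thus
\[
 \partial_if(\bs)=\sum_\mu\xi_i^\mu\,b(x_\mu-a\xi_i^\mu\sigma_i),\qquad\nabla f=(\partial_if)_i .
\]

We use the following consequence of Bernstein's inequality~\cite{Ver18} and a union bound. Suppose that, for each $u$ in a set of size at most $20^N$, the variables $g_1(u),\dots,g_P(u)$ are independent and centered, with subexponential norm at most $s$. Since $P\ge N$, for all $t\ge1$,
\begin{equation}\label{bern}
 \Pr\Bigl[\max_u\Bigl|\sum_\mu g_\mu(u)\Bigr|>Cts\sqrt{PN}\Bigr]\le e^{-tN}.
\end{equation}
In particular, the maximum has mean at most $Cs\sqrt{PN}$.

\begin{lemma}\label{fields}
Consider a machine with $n\in\{N,N+2\}$ visible neurons and the same $a$ and $P$. There is a constant $C_1$ such that, with probability at least $1-2e^{-N}$,
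\begin{equation}\label{fieldbd}
 \max_{\bs}\|\nabla f(\bs)\|\le C_1J\sqrt N,\qquad\max_{\bs,\,i\ne j}|\partial_i\partial_jf(\bs)|\le C_1J .
\end{equation}
Moreover, $\E\langle\sigma_i\partial_if\rangle\le CJ$ for every $i$.
\end{lemma}

\begin{proof}
Fix $\bs$ and a unit vector $\bm u$. Then $\bm u\cdot\nabla f=\sum_\mu g_\mu$, where $g_\mu=\sum_iu_i\xi_i^\mu b(x_\mu-a\xi_i^\mu\sigma_i)$. Each $g_\mu$ is centered, because $x_\mu-a\xi_i^\mu\sigma_i$ does not involve $\xi_i^\mu$. Also $|g_\mu|\le a|x_\mu|\,|\bm u\cdot\bx^\mu|+a^2\sqrt n$, so its subexponential norm is at most $Ca\beta$. Apply Eq.~(\ref{bern}) to all $\bs$ and all $\bm u$ in a $1/2$-net of the sphere of size at most $5^n$. Since $a\beta\sqrt{PN}=J\sqrt N$, this gives the first bound, and also $\E\max\|\nabla f\|\le CJ\sqrt N$.

Similarly, $\partial_i\partial_jf$ is a sum of $P$ independent centered terms bounded by $a^2$, which gives the second bound. Finally, the visible neurons are exchangeable, so $\E\langle\sigma_i\partial_if\rangle=n^{-1}\E\langle\bs\cdot\nabla f\rangle\le CJ$.
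\end{proof}

Let $p^\circ$ be the distribution of the machine with hidden neuron $\mu$ deleted. It is independent of $\bx^\mu$. Because $\cosh\ge1$,
\begin{equation}\label{cavity}
 p_{\bx}(\bs)\le\cosh(x_\mu(\bs))\,p^\circ(\bs).
\end{equation}
A similar device, for a deleted visible spin, is used in Ref.~\cite{CK24}. Let $x$ be $a$ times a sum of $N$ independent signs. By Eq.~(\ref{cavity}) and the Cauchy--Schwarz inequality, every $h\ge0$ satisfies
\begin{equation}\label{annealed}
 \E\langle h(x_\mu)\rangle\le\E[h(x)\cosh x]\le C\,[\E h(x)^2]^{1/2}.
\end{equation}

\section{Freezing of the visible neurons}\label{SM-b}

We prove Theorem~\ref{lower}(a). We may assume that $J\ge J_0$ for a large constant $J_0$, since the claim is otherwise trivial.

Fix $i$. Let $\bt$ collect the other $N-1$ spins, and let $\be=(\xi_i^\mu)_\mu$. Write $\bar x_\mu(\bt)=a\sum_{j\ne i}\xi_j^\mu\tau_j$. Then, exactly,
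\[
 f=f_0(\bt)+\sigma_i\,y(\be,\bt),\qquad
 f_0=\tfrac12\sum_\mu[\ell(\bar x_\mu+a)+\ell(\bar x_\mu-a)],\qquad
 y(\be,\bt)=\sum_\mu\eta_\mu b(\bar x_\mu).
\]
The function $f_0$ is even in $\bt$, and $y$ is odd in $\bt$. Let $\rho\propto e^{f_0}$, which is independent of $\be$. We write $\rho(\cdot)$ for averages under $\rho$. For $\bm u\in\mathbb R^P$, define the convex function
\[
 \Lambda(\bm u)=\ln\rho\bigl(e^{y(\bm u,\cdot)}\bigr).
\]

\begin{lemma}\label{split}
$\E\Lambda(\tfrac32\be)\le CJ$.
\end{lemma}

\begin{proof}
Replace neuron $i$ by three spins $s_1,s_2,s_3$ with independent random columns $\be^1,\be^2,\be^3$. This gives a machine with $N+2$ visible neurons, whose log-weight is
\[
 F(\bt,\bm s)=\sum_\mu\ell(\bar x_\mu+an_\mu),\qquad n_\mu=\sum_{l=1}^3s_l\eta^l_\mu .
\]
Replace each term by the linear interpolation of $\ell$ between $\bar x_\mu-a$ and $\bar x_\mu+a$. The error lies in $[0,\frac12a^2(n_\mu^2-1)]\subset[0,4a^2]$, and its law does not depend on $(\bt,\bm s)$. By Eq.~(\ref{bern}),
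\[
 F=f_0+W+R+\text{const},\qquad W=\sum_ls_l\,y(\be^l,\bt),\qquad\E\|R\|_\infty\le Ca^2\sqrt{PN}=CJ .
\]

Let $\pi\propto e^{f_0+R}$, a distribution of $(\bt,\bm s)$, and let $\langle\cdot\rangle_F$ be the Gibbs average for $F$. Since $\langle e^{-W}\rangle_F=1/\pi(e^W)$, Jensen's inequality gives $\ln\pi(e^W)\le\langle W\rangle_F$. Keeping only $\bm s=(1,1,1)$ in $\pi(e^W)$, we obtain
\[
 \Lambda(\be^1+\be^2+\be^3)\le\langle W\rangle_F+2\|R\|_\infty+\ln8 .
\]
Also $W\le\sum_ls_l\partial_lF+3\|R\|_\infty$. Lemma~\ref{fields} now gives $\E\Lambda(\be^1+\be^2+\be^3)\le CJ$.

Finally, condition on the vector of signs of $\be^1+\be^2+\be^3$, which has the law of $\be$. The conditional mean of the sum is $3/2$ times this vector. Jensen's inequality completes the proof.
\end{proof}

Fix $j\ne i$ and $t\in\mathbb R$, and let $p_t\propto p_{\bx}\,e^{t\sigma_i\sigma_j}$. Write $\Var_t$ for the variance under $p_t$. Define the vector $\bm v^i(\bs)$ by $v^i_\mu=\sigma_ib(\bar x_\mu)$, and define $\bm v^j$ in the same way with $j$ in place of $i$.

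\begin{lemma}\label{variance}
Uniformly in $t$, $\E\sum_\mu\Var_t(v_\mu^i)\le CJ$. The same bound holds for $\bm v^j$.
\end{lemma}

\begin{proof}
Under $p_t$, the vector $\bt'=\sigma_i\bt$ has law proportional to $\rho_t(\bt')e^{y(\be,\bt')}$, where $\rho_t(\bt')=\rho(\bt')e^{t\tau'_j}/\cosh t$. The distribution $\rho_t$ is normalized because $\rho$ is even, and $\rho_t\le2\rho$ for every $t$. Note that $v_\mu^i=b(\bar x_\mu(\bt'))$.

Put $\Psi(\bm u)=\ln\rho_t(e^{y(\bm u,\cdot)})$. This function is convex and independent of $\be$, with $\Psi(\bm0)=0$ and $\Psi\le\Lambda+\ln2$. Hence $\E\Psi(\be)\ge0$, and Lemma~\ref{split} gives
\[
 \E\,\be\cdot\nabla\Psi(\be)\le2\,\E[\Psi(\tfrac32\be)-\Psi(\be)]\le CJ .
\]
On the other hand, averaging over the sign $\eta_\mu$ gives
\[
 \E\,\eta_\mu\frac{\partial\Psi}{\partial u_\mu}(\be)=\frac12\,\E\int_{-1}^1\frac{\partial^2\Psi}{\partial u_\mu^2}\Big|_{\eta_\mu=r}dr\ \ge\ e^{-4a}\,\E\Var_t(v^i_\mu).
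\]
Indeed, the second derivative is the variance of $b(\bar x_\mu)$ under the tilted law. Moving $\eta_\mu$ within $[-1,1]$ multiplies each probability by at least $e^{-4a}$, and hence multiplies each variance by at least $e^{-4a}$. Sum over $\mu$. The statement for $j$ follows by symmetry.
\end{proof}

Let $\bm w(\bs)=(b(x_\mu(\bs)))_\mu$. Since $|b'|\le a$,
\begin{equation}\label{vw}
 \|\bm v^i-\sigma_i\bm w\|,\ \|\bm v^j-\sigma_j\bm w\|\le a^2\sqrt P=J/\sqrt N .
\end{equation}
For fixed $\bs$, the Paley--Zygmund inequality gives $\Pr(|x_\mu|\ge\beta/2)\ge3/16$. On this event $|b(x_\mu)|\ge a\tanh(\beta/4)\ge ca\beta$. By Hoeffding's inequality, there is therefore a constant $c_0>0$ such that $\|\bm w(\bs)\|\ge c_0J$, except with probability $e^{-cP}$. We have $P\ge J_0^2N/A^4$ and $J\le A^2\sqrt P$. So for $J_0$ large, a union bound shows that the event
\[
 \mathcal E=\{\min_{\bs}\|\bm w(\bs)\|\ge c_0J\}
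\]
fails with probability at most $e^{-cP/2}\le C/J$.

Draw $\bs$ and $\bs'$ independently from $p_t$. The products $\sigma_i\sigma_j$ and $\sigma'_i\sigma'_j$ differ with probability $\frac12\sech^2(H_{ij}+t)$. Suppose that they differ and that $\mathcal E$ holds. By Eq.~(\ref{vw}), the norm of $\bm v^i-\bm v^j$ is at most $2J/\sqrt N$ at one of the two configurations, and at least $2c_0J-2J/\sqrt N$ at the other. Hence
\[
 \|\bm v^i(\bs)-\bm v^i(\bs')\|+\|\bm v^j(\bs)-\bm v^j(\bs')\|\ge c_0J .
\]
Square this inequality, take expectations and apply Lemma~\ref{variance}. We obtain
\begin{equation}\label{sech}
 \E\sech^2(H_{ij}+t)\le C/J\qquad\text{for all }t\in\mathbb R .
\end{equation}
Integrate over $|t|\le K+1$. When $|H_{ij}|\le K$, the integral of $\sech^2(H_{ij}+t)$ is at least $2\tanh1$. This proves Theorem~\ref{lower}(a).\qed

\section{Information carried by the examples}\label{SM-c}

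We prove Theorem~\ref{lower}(b). Again we may take $J\ge J_0$, so that $P-1\ge N$. The rows of $\bx$ are independent, so the chain rule gives
\[
 I(\bx;\D)\le\sum_\mu I(\bx^\mu;\D\mid\bx^{-\mu}),
\]
where $\bx^{-\mu}$ denotes all other rows.

Fix $\mu$ and condition on $\bx^{-\mu}$. Let $H^\circ_{1j}$ be the effective couplings of $p^\circ$, and put $K=\ln(MN)$. Define
\[
 F=\{1\}\cup\{j\ne1:|H^\circ_{1j}|>K\},\qquad s_1=1,\qquad s_j=\sgn H^\circ_{1j},
\]
and let $\Omega=\{\bs:\sigma_j=s_j\sigma_1\text{ for all }j\in F\}$. Then $p^\circ(\Omega^c)\le Ne^{-2K}$. Let $O$ be the indicator that all $M$ examples lie in $\Omega$. Averaging Eq.~(\ref{cavity}) over $\bx^\mu$ gives
\[
 \Pr(O=0)\le Me^{\beta^2/2}Ne^{-2K}\le C/N .
\]

On $\Omega$, the function $x_\mu$ depends on $\bx^\mu$ only through
\[
 Y=\Bigl(\sum_{j\in F}s_j\xi_j^\mu,\ (\xi_j^\mu)_{j\notin F}\Bigr).
\]
Given $O=1$, the examples are independent draws from the law proportional to $p^\circ\cosh(x_\mu)$ on $\Omega$. So they are independent of $\bx^\mu$ given $Y$ and $O=1$. The information about $\bx^\mu$ is thus at most the entropies of $Y$ and $O$, plus $\Pr(O=0)N\ln2$. This total is at most
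\[
 \ln(N+1)+|F^c|\ln2+\ln2+C .
\]
Part (a), applied with $P-1$ hidden neurons, gives $\E|F^c|\le CNK/J$. Summing over $\mu$ proves the bound on $I(\bx;\D)$.

For a fixed $\bl$ and $t>0$, summing over permutations and reversals gives $\E e^{tPNQ(\bl,\bx)}\le(2P)^Pe^{t^2PN/2}$. By the Donsker--Varadhan inequality and data processing, any estimator therefore satisfies
\[
 tPN\,\E Q\le I(\bx;\D)+P\ln(2P)+t^2PN/2 .
\]
Optimizing over $t$ yields
\begin{equation}\label{DV}
 (\E Q)^2\le\frac{2I(\bx;\D)}{PN}+\frac{2\ln(2P)}{N}.
\end{equation}
Since $P\le N^A$, this proves Eq.~(\ref{info}).\qed

\section{Reading the synapses from a few spin flips}\label{SM-d}

Fix $0<\ep\le1/100$, and put $r=\lceil6A\rceil+1$ and $L=2r+1$. Call a pair $(\bx,\bs)$ \textit{typical} if Eq.~(\ref{fieldbd}) holds and
\begin{equation}\label{typ}
 |\bx^\mu\cdot\bx^\nu|\le C\sqrt{N\ln N}\quad(\mu\ne\nu),\qquad|\bx^\mu\cdot\bs|\le C\sqrt{N\ln N}\quad(\text{all }\mu).
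\end{equation}
If $\bs\sim p_{\bx}$, the pair is typical with probability $1-o(1)$. This follows from Lemma~\ref{fields}, Hoeffding's inequality and Eq.~(\ref{annealed}).

Put $K_0=C_1J/\sqrt\ep$. Call a set $G$ of visible neurons \textit{admissible} if
\[
 \{i:|\partial_if(\bs)|\le K_0\}\subset G\subset\{i:|\partial_if(\bs)|\le K_0+2\}.
\]
For a typical pair, Eq.~(\ref{fieldbd}) gives $|G|\ge(1-\ep)N$.

Let $\bs^S$ be $\bs$ with the spins in $S$ flipped. Each flip changes every other field by at most $2C_1J$. So there is $K\le C(1+J/\sqrt\ep)$ such that, for a typical pair and an admissible $G$,
\begin{equation}\label{cheap}
 |\partial_if(\bs^S)|\le K,\qquad p_{\bx}(\bs^S)\ge e^{-K}p_{\bx}(\bs)\qquad(i\in G,\ S\subset G,\ |S|\le L+1).
\end{equation}
Let $\Nb(\bs)$ be the set of all $\bs^S$ with $|S|\le L+1$ and $p_{\bx}(\bs^S)\ge e^{-K}p_{\bx}(\bs)$. Changing variables from $\bs$ to $\bs^S$, separately for each $S$, shows that every $h\ge0$ satisfies
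\begin{equation}\label{transfer}
 \Bigl\langle\sum_{\bs'\in\Nb(\bs)}h(\bs')\Bigr\rangle\le(N+1)^{L+1}e^K\langle h\rangle .
\end{equation}

Now choose, uniformly at random, disjoint sets $B_1,\dots,B_{2r}\subset G$ of size $\lfloor\sqrt N\rfloor$ and one further point $i_0\in G$. Let $B_L$ be the rest of $G$, so that $|B_L|\ge(1-2\ep)N$. Choose $\zeta$ independently and uniformly in $[0,1]$. For a function $h$ of the spins, form the array
\[
 h(\bs^S)+\zeta\,h(\bs^{S\cup\{i_0\}}),\qquad S=\{i_1,\dots,i_L\},\quad i_l\in B_l .
\]
Subtract the mean along each of its $L$ axes in turn, and divide by $\prod_l|B_l|^{1/2}$. Call the result $\T h$. The map $\T$ is linear and annihilates constants. In the Frobenius norm,
\begin{equation}\label{Tnorm}
 \|\T h\|\le2\max_{\bs'\in\Nb(\bs)}|h(\bs')|.
\end{equation}

Put $z_i^\mu=\xi_i^\mu\sigma_i$. Let $\bm v_l^\mu$ be the restriction of $\bm z^\mu$ to $B_l$, centered and divided by $|B_l|^{1/2}$. Its norm is at most one. Define
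\[
 U_\mu=\bm v_1^\mu\otimes\dots\otimes\bm v_r^\mu,\qquad U'_\mu=\bm v_{r+1}^\mu\otimes\dots\otimes\bm v_{2r}^\mu,\qquad V_\mu=\bm v_L^\mu .
\]
We have $x_\mu(\bs^S)=x_\mu(\bs)-2a\sum_lz^\mu_{i_l}$. Expand $\ell$ of this quantity in monomials of the signs $z^\mu_{i_1},\dots,z^\mu_{i_L}$. Centering removes every monomial except the full product. This gives the exact identity
\begin{equation}\label{CP}
 \T f_{\bx}=\sum_\mu c_\mu\,U_\mu\otimes U'_\mu\otimes V_\mu,\qquad c_\mu=(-2a)^L\bigl[\varphi(x_\mu)+\zeta\varphi(x_\mu-2az^\mu_{i_0})\bigr].
\end{equation}
Here $x_\mu=x_\mu(\bs)$ and $\varphi(x)=\E\,\ell^{(L)}(x+u)$, where $u$ is a sum of $L$ independent uniform variables on $[-2a,2a]$. The identity holds for every sign matrix, and $|c_\mu|\le1$ for large $N$.

\begin{lemma}\label{cond}
Fix a typical pair and an admissible $G$. With probability $1-o(1)$ over the random choices above:
(i) $|c_\mu|\ge N^{-C}$ for all $\mu$;
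(ii) the matrices with columns $U_\mu$ and with columns $U'_\mu$ have all $P$ singular values in $[c,C]$;
(iii) each $\bm z^\mu$ has mean at most $1/10$ in absolute value on $B_L$, and $|V_\mu\cdot V_\nu|\le1/5$ for $\mu\ne\nu$.
\end{lemma}

\begin{proof}
(i) For $m\ge2$ we have $\ell^{(m)}(x)=P_m(\tanh x)$, where $P_2(t)=1-t^2$ and $P_{m+1}=(1-t^2)P_m'$. By Rolle's theorem and induction, $P_m$ has degree $m$ and $m$ simple roots in $[-1,1]$, including $\pm1$. A root of $P'_{L-1}$ is a root of $P_L$, so it is not a root of $P'_L$. Therefore
\[
 |\ell^{(L)}(x)|+|\ell^{(L+1)}(x)|\ge c\sech^2x,\qquad|\ell^{(m)}(x)|\le C\sech^2x\quad(2\le m\le L+2).
\]
Up to errors $O(a\sech^2x)$, the value $\varphi(x)$ equals $\ell^{(L)}(x)$, and $[\varphi(x\pm2a)-\varphi(x)]/(2a)$ equals $\pm\ell^{(L+1)}(x)$. For either sign, it follows that
\[
 \max\{|\varphi(x)|,|\varphi(x\pm2a)|\}\ge ca\sech^2x .
\]
For real $\alpha,\alpha'$ not both zero and $\delta<1/2$, the event $|\alpha+\zeta\alpha'|\le\delta\max(|\alpha|,|\alpha'|)$ has probability at most $4\delta$. Take $\delta=1/(PN)$ and a union bound over $\mu$. Since $a\ge N^{-A-1/2}$ and $|x_\mu|\le C\sqrt{\ln N}$, claim (i) follows.

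(ii) and (iii). The inner product $\bm v_l^\mu\cdot\bm v_l^\nu$ is the empirical covariance of $\bm z^\mu$ and $\bm z^\nu$ on $B_l$. With probability $1-o(1)$, all these covariances and all the means on $B_l$ are within $CN^{-1/5}$ of their values on $G$. For $l\le2r$ this is Hoeffding's inequality for sampling without replacement. For $l=L$ it holds because $|G\setminus B_L|\le C\sqrt N$.

By Eq.~(\ref{typ}), the mean $m_\mu$ of $\bm z^\mu$ on $G$ satisfies $|m_\mu|\le2\ep$. Hence $\|\bm v_l^\mu\|^2\ge0.99$. Also by Eq.~(\ref{typ}), for $\nu\ne\mu$,
\[
 \Cov_G(\bm z^\mu,\bm z^\nu)=-\frac1{|G|}\sum_{i\notin G}(z_i^\mu-m_\mu)z_i^\nu+O\bigl(\sqrt{\ln N/N}\bigr).
\]
The first term equals $\bm\omega^\mu\cdot\bm z^\nu/\sqrt N$ for a vector $\bm\omega^\mu$ that does not depend on $\nu$ and has $\|\bm\omega^\mu\|^2\le2\ep$. Thus
\[
 |\bm v_l^\mu\cdot\bm v_l^\nu|\le d_{\mu\nu}+CN^{-1/5},\qquad d_{\mu\nu}=|\bm\omega^\mu\cdot\bm z^\nu|/\sqrt N\le\sqrt{2\ep}.
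\]
This proves (iii).

Any $\lfloor N^{1/3}\rfloor$ of the unit vectors $\bm z^\nu/\sqrt N$ have a Gram matrix of norm at most $2$, again by Eq.~(\ref{typ}). For fixed $\mu$, the $\lfloor N^{1/3}\rfloor$ largest $d_{\mu\nu}$ therefore have squares summing to at most $4\ep$, and all the others are at most $N^{-1/6}$. Since $r>6A$,
\[
 \sum_{\nu\ne\mu}|U_\mu\cdot U_\nu|\le2^r\bigl[(4\ep)^{r/2}+PN^{-r/6}+P(CN^{-1/5})^r\bigr]\le0.4^r+o(1).
\]
Meanwhile $0.99^r\le\|U_\mu\|^2\le1$. Gershgorin's theorem gives (ii) for $U$. The proof for $U'$ is the same.
\end{proof}

By (iii), the entries of $V_\mu$ have the signs of $\bm z^\mu$ on $B_L$, and absolute value at least $0.9/\sqrt N$.

\begin{lemma}\label{unique}
There is a constant $C_2$ with the following property. Under (i)--(iii), every $P\times N$ sign matrix $\tilde{\bx}$ with $\|\T f_{\tilde{\bx}}-\T f_{\bx}\|\le N^{-C_2}$ recovers $\bx$ on $B_L$.
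\end{lemma}

\begin{proof}
Let $\eta=N^{-C_2}$, and mark the objects built from $\tilde{\bx}$ by a tilde. Let $E$ be the matrix with columns $U_\mu\otimes V_\mu$. By (ii) and (iii), its singular values lie in $[c,C]$. View the two tensors as the matrices
\[
 T=E\,{\rm diag}(c_\mu)\,U'^{\top},\qquad\tilde T=\tilde E\,{\rm diag}(\tilde c_\nu)\,\tilde U'^{\top}.
\]
The $P$th singular value of $T$ is at least $\gamma=N^{-C}$. For $C_2$ large, that of $\tilde T$ is at least $\gamma/2$. So that of $\tilde E$ is at least $\gamma/(2\sqrt P)$, and $\tilde E$ and $\tilde T$ have the same column space.

Each column of $\tilde E$ has norm at most one, so it equals $\tilde T\bm u$ for some $\bm u$ with $\|\bm u\|\le2/\gamma$. It is thus within $2\eta/\gamma$ of $T\bm u$. Consequently $\tilde E=E\alpha+\Delta$ for a $P\times P$ matrix $\alpha$, where each column of $\Delta$ has norm at most $2\eta/\gamma$. For $C_2$ large, the smallest singular value of $\alpha$ is at least $c\gamma/\sqrt P$. Hence every row $\mu$ of $\alpha$ contains an entry with $|\alpha_{\mu\nu}|\ge c\gamma/P$.

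Let $U_\mu^*$ be the dual vectors to the $U_\mu$. They have bounded norm by (ii). Contract column $\nu$ of the identity $\tilde E=E\alpha+\Delta$ with $U_\mu^*$ in its first factor. This gives
\[
 \|(U_\mu^*\cdot\tilde U_\nu)\tilde V_\nu-\alpha_{\mu\nu}V_\mu\|\le C\eta/\gamma .
\]
For $C_2$ large, some multiple of $\tilde V_\nu$ is therefore within $1/(2\sqrt N)$ of $V_\mu$, and so has the same signs. A nonzero centered sign vector has the signs of the original vector. Hence $\tilde{\bx}^\nu=\pm\bx^\mu$ on $B_L$. By (iii), distinct $\mu$ give distinct $\nu$, which completes the proof.
\end{proof}

\section{The maximizer of the variational lower bound}\label{SM-e}

\begin{proof}[Proof of Theorem~\ref{upper}]
(a) Put $\mathcal L(\bx')=\sum_{\bs\in\D}\ln[p_{\bx'}(\bs)/p_{\bx}(\bs)]$. Given $\bx$, we have $\E e^{\mathcal L(\bx')/2}=(1-d^2/2)^M\le e^{-Md^2/2}$, where $d^2=d^2(\bx,\bx')$. By Markov's inequality and a union bound, with probability at least $1-2^{-PN}$,
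\[
 \mathcal L(\bx')+Md^2(\bx,\bx')\le4PN\ln2\qquad\text{for all }\bx'.
\]
The point mass at $\bx$ belongs to the variational family, and its divergence from $q_{\bm0}$ is $PN\ln2$. Hence $q=q_{\hat{\bl}}$ satisfies $\E_q\mathcal L\ge-PN\ln2$. Averaging the last display over $q$ gives $M\E_qd^2\le5PN\ln2\le4PN$.

(b) For the analysis only, draw a fresh $\bs\sim p_{\bx}$, take $G=\{i:|\partial_if(\bs)|\le K_0\}$, and make the random choices of Sec.~\ref{SM-d}. Apply Eq.~(\ref{transfer}) to
\[
 h=\E_{\bx'\sim q}\bigl(\sqrt{p_{\bx'}/p_{\bx}}-1\bigr)^2,\qquad\langle h\rangle=\E_qd^2\le4PN/M .
\]
Use Markov's inequality first over $\bs$ and then over $q$. With probability $1-o(1)$, the conclusions of Lemma~\ref{cond} hold, and a set of matrices $\bx'$ of $q$-mass at least $3/4$ satisfies
\[
 \max_{\Nb(\bs)}\bigl(\sqrt{p_{\bx'}/p_{\bx}}-1\bigr)^2\le\delta:=16PN^2(N+1)^{L+1}e^K/M .
\]
The hypothesis on $M$ makes $\delta\le N^{-2C_2-1}$. For these $\bx'$, the function $f_{\bx'}-f_{\bx}$ is within $C\sqrt\delta$ of a constant on $\Nb(\bs)$. By Eq.~(\ref{Tnorm}) and Lemma~\ref{unique}, each of them recovers $\bx$ on $B_L$.

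It remains to pass from $q$ to its mode $\sgn\hat{\bl}$. Restrict all matrices to the columns in $B_L$. Let $\mathcal C$ be the orbit of $\bx$ under permutations and reversals of rows, so that $q(\mathcal C)\ge3/4$. By (iii), distinct elements of $\mathcal C$ differ in at least three entries. Suppose that the mode is not in $\mathcal C$. In each element of $\mathcal C$, take the first entry that disagrees with the mode and flip it. This does not decrease the probability, because $q$ is a product measure. The resulting matrices are distinct and lie outside $\mathcal C$. Hence $q(\mathcal C)\le1/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{law}]
Theorem~\ref{upper}(b), with $1-4\ep>\theta$, gives the upper bound. Conversely, suppose that $\E Q\ge\theta$. Equation~(\ref{info}) gives $\ln(MN)\ge cJ$. Equation~(\ref{DV}) and the trivial bound $I(\bx;\D)\le MN\ln2$ give $M\ge cP\ge cN$. Together these imply $\ln M\ge c(J+\ln N)$. At fixed $\beta$, the condition $J=O(\ln N)$ is the same as $P=O(N\ln^2N)$.
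\end{proof}

\section{An efficient algorithm}\label{SM-f}

We prove Theorem~\ref{algo}. Here constants may also depend on $\kappa$ and $\ep$. Put $Z_0=Ne^J$, so that $e^K\le Z_0^C$. Let $k=\lceil C_3(1+J/\ln N)\rceil$, where $C_3$ is a large constant. Then $Z_0^{C_3}\le N^k\le Z_0^{C_3+1}$.

\textit{Polynomial approximation.}---
The Taylor coefficients of $\ell$ are at most one in absolute value, as is seen from the product formula for $\cosh$. So its Taylor polynomial $\ell_k$ of degree $k$ satisfies $|\ell(x)-\ell_k(x)|\le2|2x|^{k+1}$ for all real $x$. Put $f_k=\sum_\mu\ell_k(x_\mu)$. Then $\partial_if_k$ is a multilinear polynomial of degree less than $k$ in the other spins. Its coefficient vector has norm at most $R=PkN^k$. The hypothesis gives $\beta^2k\le CN^{-\kappa}$. By Eq.~(\ref{annealed}) and the moment bound for sums of signs, for large $N$,
\begin{equation}\label{approx}
 \E\langle|\partial_if-\partial_if_k|\rangle\le2P\,\E\langle(2|x_1|+4a)^{k+1}\rangle\le P(C\beta\sqrt k)^{k+1}\le PN^{-\kappa k/3}.
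\end{equation}

\textit{Regression.}---
For each $i$, consider the loss $\ln(2\cosh h)-\sigma_ih$, where $h$ is a multilinear polynomial of degree less than $k$ in the other spins, with coefficient norm at most $R$. The loss is convex and $2$-Lipschitz in the value of $h$. It is thus $2(N+1)^{k/2}$-Lipschitz in the coefficients. Run projected stochastic gradient descent with averaging on the $M$ examples, and call the output $\hat h_i$. Its expected risk exceeds the best risk in the class by at most $2R(N+1)^{k/2}/\sqrt M$~\cite[Ch.~14]{SSBD14}.

The conditional mean of $\sigma_i$ is $\tanh\partial_if$. So the excess of the risk over that of $\partial_if$ is a mean conditional relative entropy. By Pinsker's inequality and Eq.~(\ref{approx}),
\[
 \E\Bigl\langle\sum_i(\tanh\hat h_i-\tanh\partial_if)^2\Bigr\rangle\le4N\Bigl[PN^{-\kappa k/3}+\frac{R(N+1)^{k/2}}{\sqrt M}\Bigr].
\]
For any prescribed constant $C_4$, we can make the right side at most $Z_0^{-C_4}$ by choosing first $C_3$ and then $M=\lceil Z_0^{C}\rceil$.

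\textit{Decomposition.}---
Take one more example $\bs$. By Eq.~(\ref{transfer}) and Markov's inequality, for any prescribed $C_5$ we can choose $C_4$ so that, with probability $1-o(1)$,
\[
 |\tanh\hat h_i-\tanh\partial_if|\le e^{-4K}N^{-C_5}\qquad\text{on }\Nb(\bs),\text{ for all }i .
\]
We may take $K\ge K_0+2$. The computable set $G=\{i:|\hat h_i(\bs)|\le K_0+1\}$ is then admissible. By Eq.~(\ref{cheap}), we also have $|\hat h_i-\partial_if|\le CN^{-C_5}$ at every $\bs^S$ with $S\subset G$ and $|S|\le L+1$, for all $i\in G$. Flipping the spins of $S$ one at a time, we obtain $f(\bs^S)-f(\bs)$ up to an error $CN^{-C_5}$. After the random choices of Sec.~\ref{SM-d}, we thus know $\T f$ up to an error $CN^{-C_5}$.

We now use the stability theorem for simultaneous diagonalization~\cite[Theorem 2.3]{BCMV14}. It concerns a tensor $\sum_{\mu\le P}u_\mu\otimes u'_\mu\otimes v_\mu$ with factors of bounded norm. Suppose that the matrices $(u_\mu)$ and $(u'_\mu)$ have condition numbers at most $\chi$, and that the directions of the $v_\mu$ are pairwise separated by at least $\delta$. Suppose also that the entries are given with error at most $\eta$ times an inverse polynomial in $\chi$, $1/\delta$ and the dimensions. Then a randomized polynomial-time algorithm returns, with high probability, all the rank-one terms up to error $\eta$.

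By Lemma~\ref{cond}, this applies to Eq.~(\ref{CP}) with $u_\mu=c_\mu U_\mu$, $\chi\le N^C$ and $\delta\ge c$. Each rank-one term has norm at least $N^{-C}$. For $C_5$ large, the third factors of the returned terms therefore have the signs of $\pm V_\mu$. Multiplying these signs by $\bs$ recovers $\bx$ on $B_L$. The total number of examples and operations is $N^{O(k)}\le Z_0^C$.\qed

\end{document}
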